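\documentclass{article}

\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{a4}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{Lower bounds and sharp $\beta$-mixing rates for a class of non-stationary convolution-based Markov processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
We study the random walk whose gaussian increments are linked to its current level by a fixed copula. For copulas with strict negative expectation dependence and a density bounded away from zero and infinity, we prove an explicit lower bound on the mixing coefficients. Under a monotonicity condition we prove a matching upper bound. Every log-convex rate occurs, up to constant factors in its value and in the lag. For a polynomial copula the exact order can be $k^{-1/2}$.
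\end{abstract}

\section{Introduction}
This paper is concerned with the speed at which the Markov process
$$Y_t=Y_{t-1}+\xi_t,\qquad Y_0=0,$$
forgets its past, when the innovations are standard gaussian and $(Y_{t-1},\xi_t)$ has a time-invariant copula $C$. Gobbi and Mulinacci (2017) show that the process is $\beta$-mixing if $C$ is gaussian with negative correlation, and their proof gives a geometric rate. They derive this from a general theorem on non-stationary Markov processes. That theorem requires the copulas of $(Y_t,Y_{t+1})$ to have symmetric densities, bounded in $L^2$, and maximal correlations bounded away from one. We ask how much of this survives when the innovations are kept and the copula is changed. The rate matters here, since limit theorems for estimators typically need summable mixing coefficients.

Mixing of copula-based Markov processes has mostly been studied under stationarity. Chen and Fan (2006), Chen et al. (2009), Beare (2010) and Longla and Peligrad (2012) give conditions for geometric rates. Longla (2014) gives an example with rate $1/k$, and Bradley (2022) constructs reversible countable-state chains with prescribed rates. For time-homogeneous chains with a known drift, subgeometric rates are obtained from Lyapunov functions (see Douc et al., 2004). In all these works the transition kernel is given. In the convolution-based model of Cherubini et al. (2011, 2016) the kernel changes with $t$. It depends on the law of $Y_t$, which solves a nonlinear recursion and in general has no closed form. Similar nonlinear evolutions in continuous time are studied by Jourdain and Reygner (2013) for diffusions and by Stolyar (2020) for jump processes, with a focus on the convergence of the marginal laws. We know of no published mixing rate for the convolution-based model with a non-gaussian copula.

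We assume that the density of $C$ is bounded away from zero and infinity. This covers the Frank copulas and the FGM copulas with parameter in $(-1,1)$, but not the gaussian copula. In place of negative correlation we assume that
$$B(u)=\EE\big[\xi_{t+1}\one\{F_t(Y_t)\le u\}\big]>0,\qquad 0<u<1,$$
where $F_t$ is the distribution function of $Y_t$. The function $B$ depends only on $C$. Let
$$T(\varepsilon)=\int_\varepsilon^{1-\varepsilon}\frac{\min(u,1-u)}{B(u)^2}\,du .$$
Our main result (Theorem \ref{main}) is that, for some constant $M$, the mixing coefficients satisfy
$$M^{-1}\,T^{-1}(Mk)\le\alpha_k\le\beta_k\le M\,T^{-1}(k/M).$$
The lower bound needs no further assumption. The upper bound holds if $B(u)/u$ and $B(1-u)/u$ are increasing on $(0,1/2]$ up to a constant factor, and a weaker one holds in general.

It follows that the geometric rate is not a consequence of negative dependence, even for very regular copulas. For
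$$C(u,v)=uv-u^2(1-u)^2v^2(1-v)^2$$
both $\alpha_k$ and $\beta_k$ have exact order $k^{-1/2}$, and the variance of $Y_t$ tends to infinity. We also locate the hypotheses of Gobbi and Mulinacci (2017) within our class. Their maximal correlation condition holds exactly when the rate is geometric, while their $L^2$ condition never holds.

Section \ref{markov} proves two bounds for general non-stationary copula-based Markov processes. Section \ref{convolution} estimates the marginal laws of the convolution-based process and derives its mixing rate. Section \ref{conclusion} contains final remarks.

\section{Copula-based Markov processes and bounds on the mixing rate}\label{markov}
Mixing coefficients are unchanged by strictly increasing transformations of the variables. So in this section $(U_t)_{t\ge1}$ is a Markov process with uniform margins on $(0,1)$. We assume that $(U_t,U_{t+1})$ has a positive density $c_t$, with $\int c_t(x,y)\,dy=\int c_t(y,x)\,dy=1$ for every $x$. We write $|S|$ for Lebesgue measure, $\|\cdot\|$ for the $L^2$ norm and $\eta_t$ for the maximal correlation of $(U_t,U_{t+1})$.

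The coefficient $\alpha_k$ is the supremum of $|\PP(A\cap A')-\PP(A)\PP(A')|$ over $t\ge 1$, $A\in\sigma(U_s,s\le t)$ and $A'\in\sigma(U_s,s\ge t+k)$. For a Markov process the $\beta$-mixing coefficient is
$$\beta_k=\sup_{t\ge1}\EE\sup_S\big|\PP(U_{t+k}\in S\mid U_t)-|S|\big|.$$
Both sequences are non-increasing and $\alpha_k\le\beta_k$ (see Bradley, 2007).

\subsection{Lower bounds}
Let $\Lambda\ge1$. We call a density $c$ \emph{$\Lambda$-TP$_2$} if
\begin{equation}\label{tp2}
c(x,y')\,c(x',y)\le\Lambda\,c(x,y)\,c(x',y')\qquad\text{for all }x\le x',\ y\le y'.
\end{equation}
This property is preserved by transposition and by the reflection $(x,y)\mapsto(1-x,1-y)$. \emph{In this subsection every $c_t$ is $\Lambda$-TP$_2$.}

A bounded measurable function $g\ge0$ is \emph{$\Lambda$-increasing} if $g(x)\le\Lambda g(x')$ for $x\le x'$, and \emph{$\Lambda$-decreasing} if $g(x')\le\Lambda g(x)$ for $x\le x'$. For $\Lambda=1$ the next lemma consists of Chebyshev's association inequality and a classical property of totally positive kernels (Karlin, 1968). What matters for us is that $\Lambda$ does not grow under iteration.

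\begin{lemma}\label{cheb}
(i) If $g$ is $\Lambda$-increasing, $h$ is $\Lambda$-decreasing and $\mu$ is a probability measure, then $\int gh\,d\mu\le\Lambda\int g\,d\mu\int h\,d\mu$. Here boundedness is not needed.

(ii) The maps $g\mapsto\int c_t(\cdot,y)g(y)\,dy$ and $g\mapsto\int g(x)c_t(x,\cdot)\,dx$ preserve both classes of functions.
\end{lemma}
\begin{proof}
(i) For $x\le x'$ write $g(x)=ag(x')$ and $h(x')=bh(x)$ with $a,b\in[0,\Lambda]$. The inequality $a+b\le\Lambda(1+ab)$ is affine in each variable and holds at the four corners of $[0,\Lambda]^2$, so it holds on the square. Multiplying it by $g(x')h(x)$ gives
$$g(x)h(x)+g(x')h(x')\le\Lambda\big[g(x')h(x)+g(x)h(x')\big].$$
This is symmetric in $x,x'$, and we integrate it against $\mu\otimes\mu$.

(ii) Let $g$ be $\Lambda$-increasing and $x\le x'$. By (\ref{tp2}) we may apply (i) with $h=c_t(x,\cdot)/c_t(x',\cdot)$ and $\mu(dy)=c_t(x',y)\,dy$. We get $\int c_t(x,y)g(y)\,dy\le\Lambda\int c_t(x',y)g(y)\,dy$. The other cases follow by transposition and reflection.
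\end{proof}

A maximum of two $\Lambda$-increasing functions is $\Lambda$-increasing. Hence, by induction on $n$, the exit probability
$$e_{s,n,b}(x)=\PP\Big(\max_{0\le i\le n}U_{s+i}>b\ \Big|\ U_s=x\Big)$$
is a $\Lambda$-increasing function of $x$.

Crossings of a level $v$ are recorded by the centered variable
$$Z_t(v)=\one\{U_t\le v\}-\one\{U_{t+1}\le v\}.$$
If $v$ lies between $x$ and $y$, then (\ref{tp2}) gives $c_t(x,y)c_t(v,v)\le\Lambda c_t(x,v)c_t(v,y)$. Integrating in $y$, we obtain
\begin{equation}\label{cross}
\PP(Z_t(v)\ne0\mid U_t=x)\le\Lambda\,\frac{c_t(x,v)}{c_t(v,v)}\qquad\text{for all }x,v.
\end{equation}

\begin{lemma}\label{escape}
Let $0<b<b'<1$. Let $d$ be a bounded positive measurable function on $[b,b']$ with $c_t(v,v)\ge d(v)$ for all $t\ge s$. Then
$$\int_0^b e_{s,n,b'}(x)\,dx\le\Lambda\bigg(\frac{bn}{\int_b^{b'}d(v)^2dv}\bigg)^{1/2}.$$
\end{lemma}
\begin{proof}
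For $t\ge s$ let $A_t=\{U_s\le b,\ \max_{s\le i\le t}U_i\le b'\}$ and $h_t(x)=\PP(A_t\mid U_t=x)$. Put
$$\tilde h_t(v)=\int h_t(x)c_t(x,v)\,dx,\qquad\sigma_t(v)^2=\int\big(h_t(x)-\tilde h_t(v)\big)^2c_t(x,v)\,dx.$$
Since $h_{t+1}=\tilde h_t\one_{(0,b']}$, we have $\|\sigma_t\|^2=\|h_t\|^2-\|\tilde h_t\|^2\le\|h_t\|^2-\|h_{t+1}\|^2$. Therefore $\sum_{t\ge s}\|\sigma_t\|^2\le\|h_s\|^2=b$.

Let $v\in[b,b']$. By the Markov property, $\EE Z_t(v)=0$, (\ref{cross}) and the Cauchy--Schwarz inequality,
$$\PP(A_t,U_t\le v)-\PP(A_{t+1},U_{t+1}\le v)=\EE\big[(h_t(U_t)-\tilde h_t(v))Z_t(v)\big]\le\frac{\Lambda\sigma_t(v)}{d(v)}.$$
The quantity to be bounded is $\pi=b-\PP(A_{s+n})$. It is at most the sum of the left-hand sides over $s\le t<s+n$. Hence $\pi^2d(v)^2\le\Lambda^2n\sum_t\sigma_t(v)^2$, and we integrate over $v\in[b,b']$.
\end{proof}

The following theorem bounds the mixing rate from below using only the diagonal of the copula densities. Neither stationarity nor symmetry is required.

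\begin{theorem}\label{lower}
Let every $c_t$ be $\Lambda$-TP$_2$. Suppose that, for a continuous function $d$ and some $a>0$,
$$\liminf_{t\to\infty}c_t(u,u)\ge d(u)\ge a/u,\qquad 0<u<1/2.$$
Let $\delta=a/(16(a+2\Lambda))$ and $0<\varepsilon<\delta$. Then $\alpha_k\ge\delta\varepsilon/2$ whenever
\begin{equation}\label{kcond}
k<\frac{\delta}{24\Lambda^4}\int_\varepsilon^\delta u\,d(u)^2\,du.
\end{equation}
\end{theorem}
\begin{proof}
We add up the times needed to cross successive dyadic intervals. Let $v_j=2^{j-2}\varepsilon$, and let $N\ge1$ be such that $\delta<v_{N+2}\le2\delta$. The positive functions $d_s(u)=\min\{d(u),\inf_{t\ge s}c_t(u,u)\}$ increase to $d$. By monotone convergence we can fix $s$ such that (\ref{kcond}) holds with $d_s$ in place of $d$, and $\int_{v_j}^{v_{j+1}}d_s\ge a/2$ for $0\le j<N$. Define
$$A=\{U_s\le v_0\},\qquad\tau_j=\inf\{t\ge s:U_t>v_j\},\qquad w_j=\frac{v_{j+2}}{16\Lambda^4}\int_{v_{j+2}}^{v_{j+3}}d_s(u)^2du.$$

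Fix $0\le j<N$ and $t\ge s$. For $x\le v_j<v\le v_{j+1}$, (\ref{cross}) gives
$$d_s(v)\,\PP(U_{t+1}>v_{j+1}\mid U_t=x)\le\Lambda c_t(x,v).$$
Integrating in $v$ and using $a/(a+2\Lambda)=16\delta$, we get
\begin{equation}\label{overshoot}
\PP(v_j<U_{t+1}\le v_{j+1}\mid U_t=x)\ge16\delta\,\PP(U_{t+1}>v_j\mid U_t=x),\qquad x\le v_j.
\end{equation}
Next let $n=\lfloor w_j\rfloor$ and $e=e_{t,n,v_{j+3}}$. This function is $\Lambda$-increasing, so Lemma \ref{escape} gives
\begin{equation}\label{half}
e(x)\le\frac{2\Lambda}{v_{j+2}}\int_{v_{j+1}}^{v_{j+2}}e\le2\Lambda^2\Big(\frac{n}{16\Lambda^4w_j}\Big)^{1/2}\le\frac12,\qquad x\le v_{j+1}.
\end{equation}

Let $G_j=\{\tau_{j+3}\ge\tau_j+w_j\}$, an event which contains $\{\tau_j=\infty\}$. On $A$ we have $\tau_j>s$. Decomposing according to the value of $\tau_j$, and applying (\ref{overshoot}) and then (\ref{half}), we find $\PP(G_j\mid A)\ge8\delta$.

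Put $W=\sum_{j<N}w_j$ and $X=\sum_{j<N}w_j\one_{G_j}$. Since $X\le W$ and $\EE[X\mid A]\ge8\delta W$, we have $\PP(X\ge4\delta W\mid A)\ge4\delta$. By telescoping, $X\le3(\tau_{N+2}-s)$. Moreover $W\ge(32\Lambda^4)^{-1}\int_\varepsilon^\delta u\,d_s(u)^2du$, so that $4\delta W/3>k$. Therefore
$$\PP(U_{s+k}\le2\delta\mid A)\ge\PP(\tau_{N+2}>s+k\mid A)\ge4\delta,$$
and $\alpha_k\ge v_0(4\delta-2\delta)=\delta\varepsilon/2$.
\end{proof}

To characterize geometric rates we also need a bound which involves a single level.

\begin{proposition}\label{single}
Let every $c_t$ be $\Lambda$-TP$_2$, and let $n\ge1$ and $u\in(0,1)$ satisfy $\liminf_tc_t(u,u)>2\Lambda^2n/u$. Then $\alpha_{mn}\ge2^{-m}u-u^2$ for all $m\ge1$.
\end{proposition}
\begin{proof}
By (\ref{cross}) there is $s$ with $\PP(Z_t(u)\ne0)\le u/(2\Lambda n)$ for all $t\ge s$. Hence $\int_0^ue_{t,n,u}\le u/(2\Lambda)$. By Lemma \ref{cheb}(ii), $h(x)=\PP(\max_{s\le i\le t}U_i\le u\mid U_t=x)$ is $\Lambda$-decreasing. Lemma \ref{cheb}(i), with $\mu$ uniform on $(0,u)$, gives $\int_0^uh\,e_{t,n,u}\le\frac12\int_0^uh$.

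So a path which has stayed in $(0,u]$ since time $s$ stays there for $n$ more steps with probability at least $1/2$. Thus $\PP(U_s\le u,U_{s+mn}\le u)\ge2^{-m}u$.
\end{proof}

\subsection{Upper bounds}
The upper bound does not use (\ref{tp2}). It adapts the conductance method of Lawler and Sokal (1988), in the weak form which goes back to R\"ockner and Wang (2001).

\begin{theorem}\label{upper}
Let $\Gamma:(0,1/2]\to(0,1]$ be non-decreasing. Suppose that for all $t$ and all Borel sets $S,S'$,
\begin{equation}\label{cond}
\PP\big(\one_S(U_t)\ne\one_{S'}(U_{t+1})\big)\ge m\Gamma(m)\qquad\text{if }m\in\{|S|,|S'|\}\cap(0,1/2].
\end{equation}
Suppose also that $c_t(x,y)\le M_0$ for all $t$, all $y$ and all $x\in J=[1/4,3/4]$. Then $\eta_t^2\le1-(\inf\Gamma)^2/16$ and, for $0<\varepsilon<1/4$,
\begin{equation}\label{ncond}
\beta_{4n+1}\le4(1+M_0)\varepsilon\qquad\text{whenever}\quad n\ge16\int_\varepsilon^{1/4}\frac{du}{u\Gamma(u)^2}.
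\end{equation}
\end{theorem}
\begin{proof}
Let $(V,V')$ be $(U_t,U_{t+1})$ or $(U_{t+1},U_t)$. Let $X$ be a function of $V$ with $|X|\le1$, median $0$ and $v=\EE X^2>0$. Put $X'=\EE[X\mid V']$.

We apply (\ref{cond}) to the pairs of events $\{X_\pm^2>\lambda\}$, $\{(X'_\pm)^2>\lambda\}$, and use $m\Gamma(m)\ge(m-v/4)\Gamma(v/4)$. Integrating over $\lambda\in(0,1)$ and adding the two signs, we get
$$\frac v2\,\Gamma(v/4)\le\EE\big|X|X|-X'|X'|\big|\le2\sqrt v\,\|X-X'\|.$$
Hence
\begin{equation}\label{decay}
\|X\|^2-\|X'\|^2=\|X-X'\|^2\ge v\,\Gamma(v/4)^2/16.
\end{equation}
If instead $X$ takes values in $[0,1]$, we subtract a median and find that (\ref{decay}) holds with $v=\mathrm{Var}X$. By scaling and density of bounded functions, this gives the bound on $\eta_t$.

Let $v_0\le1$ and $0<v_{i+1}\le v_i(1-\Gamma(v_i/4)^2/16)$. Then $\int_{v_{i+1}}^{v_i}dv/(v\Gamma(v/4)^2)\ge1/16$, and so $v_n\le4\varepsilon$ for $n$ as in (\ref{ncond}). We use this twice.

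First, let $g,h$ take values in $[0,1]$ and let $s'-s\ge2n$. Conditioning on the state at a time which is at least $n$ steps from both $s$ and $s'$, we get
\begin{equation}\label{cov}
|\mathrm{Cov}(g(U_s),h(U_{s'}))|\le4\varepsilon.
\end{equation}

Second, a function which vanishes on $J$ has median $0$. So (\ref{decay}) can be iterated when each conditional expectation is followed by multiplication by $\one_{J^c}$. Given $U_{t+n}$, the conditional probabilities of avoiding $J$ during $[t,t+n]$ and during $[t+n,t+2n]$ therefore have squared norms at most $4\varepsilon$. Hence $J$ is avoided during $[t,t+2n]$ with probability at most $4\varepsilon$.

Suppose now that the first visit to $J$ in $[t,t+2n]$ occurs at time $s$ and at the point $x$. Apply (\ref{cov}) at times $s+1$ and $t+4n+1$, with $g=c_s(x,\cdot)/M_0$ and $h=\one_S$. This gives $|\PP(U_{t+4n+1}\in S\mid U_s=x)-|S||\le4M_0\varepsilon$ for every $S$, and (\ref{ncond}) follows.
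\end{proof}

\section{Convolution-based Markov processes with gaussian innovations}\label{convolution}
We now consider the Markov process
\begin{equation}\label{model}
Y_t=Y_{t-1}+\xi_t,\qquad Y_0=0,\qquad\xi_t\sim N(0,1),
\end{equation}
where $(Y_t,\xi_{t+1})$ has copula $C$ for every $t\ge1$. Any other variance of the innovations reduces to this one by scaling. We assume that $C$ has a density $c$ with
\begin{equation}\label{bounded}
K^{-1}\le c(u,v)\le K,
\end{equation}
and we fix a version of $c$ with $\int c(u,v)\,dv=1$ for every $u$.

Let $\Phi$ and $\varphi$ be the standard gaussian distribution function and density, and let $\varphi_n$ be the density of $N(0,n)$. Let $F_t$, $f_t$ and $Q_t$ be the distribution function, density and quantile function of $Y_t$, and put $U_t=F_t(Y_t)$. Given the past and $U_t=u$, the innovation $\xi_{t+1}$ has density $p(u,z)=c(u,\Phi(z))\varphi(z)$. Thus $f_1=\varphi$ and $f_{t+1}(y)=\int_0^1p(u,y-Q_t(u))\,du$, so that
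\begin{equation}\label{gauss}
K^{-n}\,\varphi_n*f_t\le f_{t+n}\le K^n\,\varphi_n*f_t .
\end{equation}
The density of $(U_t,U_{t+1})$ is
\begin{equation}\label{ct}
c_t(u,v)=\frac{p\big(u,Q_{t+1}(v)-Q_t(u)\big)}{f_{t+1}(Q_{t+1}(v))}.
\end{equation}
The kernel $\varphi(y-x)$ satisfies (\ref{tp2}) with $\Lambda=1$. Hence every $c_t$ is $\Lambda$-TP$_2$ with $\Lambda=K^4$.

The dependence between level and innovation is summarized by
\begin{equation}\label{defB}
B(u)=\EE[\xi_{t+1}\one\{U_t\le u\}]=\int_{\mathbb R}\big[u\Phi(z)-C(u,\Phi(z))\big]dz .
\end{equation}
This function is $K$-Lipschitz and vanishes at $0$ and $1$. So $B(u)\le K\bar u$, where $\bar u=\min(u,1-u)$. Our second assumption is
\begin{equation}\label{positive}
B(u)>0\qquad\text{for }0<u<1.
\end{equation}
It is the strict form of the negative expectation dependence of Wright (1987). For a gaussian copula with correlation $\rho$ it would read $\rho<0$.

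\emph{Conditions (\ref{bounded}) and (\ref{positive}) are assumed in the whole section.} The symbols $\lesssim$ and $\gtrsim$ denote inequalities up to a positive factor which depends only on $K$.

\subsection{Marginal distributions and moments}
Our aim is to compare $f_t(Q_t(u))$ with $B(u)$, with constants which do not depend on $u$. For rank-based diffusions, the corresponding relation for the stationary law is an explicit identity (Jourdain and Reygner, 2013).

For one-dimensional parabolic equations, the solution started from a step function is steeper than any other. This is the stretching lemma of Kolmogorov et al. (1937), see also Bramson (1983). Its proof uses the fact that the number of sign changes of a difference of solutions cannot increase, which is not available for our recursion. We show that the conclusion nevertheless holds up to an additive error which does not accumulate in time. For a different way around the same obstacle, aimed at tightness, see Bramson and Zeitouni (2009).

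\begin{proposition}\label{steep}
Let $\Delta=2+2\log(3K^4)$. For $1\le t\le s$ and $u,v\in(0,1)$,
$$|Q_t(v)-Q_t(u)|\le|Q_s(v)-Q_s(u)|+\Delta.$$
\end{proposition}
\begin{proof}
For a distribution function $F$ let
$$\mathcal CF(y)=\int_{\mathbb R}\int_0^{F(x)}p(u,y-x)\,du\,dx.$$
This is the distribution function of $F^{-1}(U)+\xi$, where $(U,\xi)$ has density $p$. The map $\mathcal C$ commutes with translations, and $F_t=\mathcal C^tF_0$ with $F_0=\one_{[0,\infty)}$.

Write $F\prec G$ if, for all $a\in\mathbb R$ and $x<z$,
$$F(x)>G(x+a)\quad\Longrightarrow\quad F(z)\ge G(z+a-\Delta).$$
Clearly $F_0\prec G$ for every $G$. We claim that $F\prec G$ implies $\mathcal CF\prec\mathcal CG$.

Suppose not. Then there are $a$ and $y<y'$ with $\mathcal CF(y)>\mathcal CG(y+a)$ and $\mathcal CF(y')<\mathcal CG(y'+a-\Delta)$. Since both functions are non-decreasing, $y'-y>\Delta$. Put
$$w(x)=F(x)-G(x+a),\qquad\tilde w(x)=F(x)-G(x+a-\Delta).$$
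As $K^{-1}\varphi(z)\le p(u,z)\le K\varphi(z)$, the two strict inequalities imply
$$\begin{aligned}
I&:=\int w_-(z)\varphi(y-z)\,dz<K^2\int w_+(x)\varphi(y-x)\,dx,\\
I'&:=\int\tilde w_+(x)\varphi(y'-x)\,dx<K^2\int\tilde w_-(z)\varphi(y'-z)\,dz .
\end{aligned}$$
Let $H(z,x)=\varphi(y-z)\varphi(y'-x)$. Since $\varphi(y-x)\varphi(y'-z)=e^{-(y'-y)(x-z)}H(z,x)$, multiplication gives
\begin{equation}\label{product}
II'<K^4\iint\tilde w_-(z)\,w_+(x)\,e^{-(y'-y)(x-z)}H(z,x)\,dz\,dx .
\end{equation}
The integrand vanishes for $z>x$, because $F\prec G$. For $z\le x$ we have
\begin{equation}\label{three}
e^{-(y'-y)(x-z)}H(z,x)\le e^{1-\Delta/2}\big[H(z,x)+H(z,x+1)+H(z-1,x)\big].
\end{equation}
Indeed, if $x-z\ge1$ the first term suffices. Otherwise one of $y'-x$ and $z-y$ exceeds $(\Delta-1)/2$, and the identity $\varphi(h)=e^{1/2-h}\varphi(h-1)$ shows that the second or the third term suffices.

Since $F$ and $G$ are non-decreasing and $\Delta\ge1$, we have $\tilde w(x+i)\ge w(x)$ for $i=0,1$. Thus $w_+(x)\le\tilde w_+(x+i)$ and $\tilde w_-(z)\le w_-(z-i)$. So each of the three terms in the bracket of (\ref{three}), integrated against $\tilde w_-(z)w_+(x)$, gives at most $II'$. Now (\ref{product}) yields $II'<3K^4e^{1-\Delta/2}II'=II'$, a contradiction.

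The claim gives $F_t=\mathcal C^tF_0\prec\mathcal C^tF_{s-t}=F_s$. Let $u<v$, $x=Q_t(u)$, $z=Q_t(v)$ and $a<Q_s(u)-x$. Then $F_t(x)>F_s(x+a)$, and hence $z+a-\Delta\le Q_s(v)$. It remains to let $a$ increase to $Q_s(u)-x$.
\end{proof}

We combine this with a balance equation. Let
$$L_t(u)=\int_0^uQ_t(v)\,dv,\qquad D_t(u)=\EE[Y_{t+1}Z_t(u)].$$
Since $\EE Y_t=0$, we have $L_t\le0$. From $Y_{t+1}=Y_t+\xi_{t+1}$ we get
\begin{equation}\label{balance}
D_t(u)=B(u)+L_t(u)-L_{t+1}(u).
\end{equation}
As $Z_t(u)$ is centered, any constant may be subtracted from $Y_{t+1}$ in the definition of $D_t(u)$. Subtracting first $Q_{t+1}(u)$ and then $Q_t(u)$ gives
\begin{equation}\label{Dbounds}
D_t(u)=\EE\big|(Y_{t+1}-Q_{t+1}(u))Z_t(u)\big|,\qquad D_t(u)\le\EE\big(|\xi_{t+1}|-|Y_t-Q_t(u)|\big)_+ .
\end{equation}
We shall also use the elementary inequality
\begin{equation}\label{harnack}
\varphi(z)\le\sqrt2\,e^{h^2/2}\varphi_2(z')\qquad\text{if }|z'|\le|z|+h.
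\end{equation}

\begin{proposition}\label{denslow}
For all $t\ge1$ and $y\in\mathbb R$ we have $f_t(y)\gtrsim B(F_t(y))$. Moreover, $Y_t$ falls in each of $[y-1,y]$ and $[y,y+1]$ with probability $\gtrsim B(F_t(y))$.
\end{proposition}
\begin{proof}
Let $u=F_t(y)$ and $s\ge t$. We have $\int(|z|-h)_+\varphi(z)\,dz\le2\varphi(h)$ for $h\ge0$. Hence (\ref{Dbounds}), Proposition \ref{steep}, (\ref{harnack}) and (\ref{gauss}) give
$$D_s(u)\lesssim\int_0^1\varphi(Q_s(v)-Q_s(u))\,dv\lesssim\int_0^1\varphi_2(Q_t(v)-y)\,dv=\varphi_2*f_t(y)\lesssim f_{t+2}(y).$$
By (\ref{balance}), $\sum_{s=t}^{t+n-1}D_s(u)\ge nB(u)+L_t(u)$. Dividing by $n$ and letting $n\to\infty$, we get $B(F_t(y))\lesssim f_{t+2}(y)$.

Given $Y_t$, the density of $Y_{t+2}-Y_t$ is at most $K^2\varphi_2$. Therefore
$$|F_{t+2}(y)-F_t(y)|\le\PP(|Y_{t+2}-Y_t|\ge|Y_t-y|)\lesssim\varphi_2*f_t(y)\lesssim f_{t+2}(y).$$
Since $B$ is $K$-Lipschitz, $B(F_{t+2}(y))\lesssim f_{t+2}(y)$. For $t=1,2$ we have directly $B(F_t(y))\le K\PP(|Y_t|\ge|y|)\lesssim\varphi_t(y)\lesssim f_t(y)$.

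Finally, suppose that one of the two unit intervals has probability less than $B(u)/(2K)$. Then $B\circ F_t\ge B(u)/2$ on it, and so $f_t\gtrsim B(u)$ on it.
\end{proof}

\begin{proposition}\label{densup}
Let $r=2\Delta+3$. For each $u\in(0,1)$ and all sufficiently large $t$, depending on $u$,
$$|Q_{t+1}(u)-Q_t(u)|\le r,\qquad f_t(Q_t(u))\lesssim B(u),\qquad c_t(u,u)\gtrsim1/B(u).$$
\end{proposition}
\begin{proof}
Let $a_t=Q_{t+1}-Q_t$. The quantile coupling minimizes the $L^1$ distance, so $\int_0^1|a_t|\le\EE|\xi_{t+1}|<1$. Hence each half of $(0,1)$ contains a point where $|a_t|\le2$. Proposition \ref{steep} gives $a_t(v)\le a_t(v')+\Delta$ for $v<v'$, and therefore $|a_t(1/2)|\le\Delta+2$.

By Proposition \ref{denslow},
\begin{equation}\label{spread}
S_t(u):=|Q_t(u)-Q_t(1/2)|=\bigg|\int_{1/2}^u\frac{dv}{f_t(Q_t(v))}\bigg|\lesssim S(u):=\bigg|\int_{1/2}^u\frac{dv}{B(v)}\bigg|<\infty .
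\end{equation}
By Proposition \ref{steep}, $S_t(u)$ is eventually within $\Delta+1$ of $\sup_sS_s(u)$. So $|a_t(u)-a_t(1/2)|\le\Delta+1$ for large $t$, which proves the first assertion.

The variables $(Y_t-Q_t(1/2))/t$ are bounded in $L^2$, because $\|Y_t\|\le t$. They tend to zero in probability by (\ref{spread}), and hence in $L^1$. Since $\EE Y_t=0$, we get $|L_t(u)|\le\EE|Y_t|=o(t)$. By (\ref{balance}), there are arbitrarily large $s$ with $D_s(u)\le2B(u)$. Fix such an $s$, so large that $|a_t(u)|\le r$ for all $t\ge s$.

Suppose that $|Y_s-Q_s(u)|\le\Delta+1$. Then an innovation of the appropriate sign and of size at least $r+\Delta+2$ produces $Z_s(u)\ne0$ and $|Y_{s+1}-Q_{s+1}(u)|\ge1$. Using Proposition \ref{steep} and the identity in (\ref{Dbounds}), we obtain for all $t\ge s$
\begin{equation}\label{localmass}
\PP(|Y_t-Q_t(u)|\le1)\le\PP(|Y_s-Q_s(u)|\le\Delta+1)\lesssim D_s(u)\le2B(u).
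\end{equation}
If $t\ge s$ and $|y-Q_{t+2}(u)|\le1$, then $|y-Q_{t+1}(u)|\le r+1$. By (\ref{gauss}) and (\ref{harnack}),
$$f_{t+1}(Q_{t+1}(u))\lesssim\varphi*f_t(Q_{t+1}(u))\lesssim\varphi_2*f_t(y)\lesssim f_{t+2}(y).$$
Integrating over these $y$ and using (\ref{localmass}) proves the second assertion. The third follows from the first two and (\ref{ct}).
\end{proof}

These estimates decide which moments remain bounded.

\begin{proposition}\label{moments}
Let $q\ge1$ and let $S$ be as in (\ref{spread}). If $\int_0^1S^q<\infty$, then $\sup_t\EE|Y_t|^q<\infty$. Otherwise $\EE|Y_t|^q\to\infty$.
\end{proposition}
\begin{proof}
Since $\EE Y_t=0$, the $L^q$ norms of $Y_t$ and of $Y_t-Q_t(1/2)$ are within a factor $3$ of each other. The latter is the $L^q$ norm of $S_t$. We have $S_t\lesssim S$ by (\ref{spread}), and $\liminf_tS_t\gtrsim S$ by Proposition \ref{densup} and Fatou's lemma. A second application of Fatou's lemma completes the proof.
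\end{proof}

\subsection{$\beta$-mixing rates}
For $0<\varepsilon\le1/2$ define
$$T(\varepsilon)=\int_\varepsilon^{1-\varepsilon}\frac{\bar u\,du}{B(u)^2},\qquad\gamma(\varepsilon)=\min_{\varepsilon\le u\le1-\varepsilon}\frac{B(u)}{\bar u},\qquad T_*(\varepsilon)=\int_\varepsilon^{1/2}\frac{du}{u\gamma(u)^2}.$$
Since $0<B(u)\le K\bar u$, both $T$ and $T_*$ are decreasing bijections from $(0,1/2]$ onto $[0,\infty)$. We call $B$ \emph{regular} if there is $M_1$ such that
\begin{equation}\label{regular}
\frac{B(u)}u\le M_1\frac{B(v)}v\quad\text{and}\quad\frac{B(1-u)}u\le M_1\frac{B(1-v)}v\qquad\text{for }0<u\le v\le\frac12 .
\end{equation}

\begin{theorem}\label{main}
Let the process (\ref{model}) satisfy (\ref{bounded}) and (\ref{positive}). There is a constant $M$, depending on $C$, such that for all $k\ge1$
$$M^{-1}\,T^{-1}(Mk)\le\alpha_k\le\beta_k\le M\,T_*^{-1}(k/M).$$
If $B$ is regular, the upper bound holds with $T$ in place of $T_*$.
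\end{theorem}
\begin{proof}
\emph{Lower bound.} By Proposition \ref{densup} there is $\kappa>0$ with
\begin{equation}\label{diag}
\liminf_{t\to\infty}c_t(u,u)\ge\kappa/B(u)\ge\kappa/(K\bar u).
\end{equation}
So Theorem \ref{lower} applies to $(U_t)$ with $d(u)=\kappa/B(u)$, and to $(1-U_t)$ with $d(u)=\kappa/B(1-u)$. In both cases $\Lambda=K^4$ and $a=\kappa/K$.

Let $M>2T(\delta)$ and $\varepsilon=T^{-1}(Mk)$. Then $\varepsilon<\delta$ and
$$\int_\varepsilon^\delta\frac{u\,du}{B(u)^2}+\int_\varepsilon^\delta\frac{u\,du}{B(1-u)^2}=Mk-T(\delta)\ge\frac{Mk}2 .$$
If also $M>96\Lambda^4/(\delta\kappa^2)$, then (\ref{kcond}) holds in one of the two cases. Hence $\alpha_k\ge\delta\varepsilon/2$.

\emph{Upper bound.} We check the hypotheses of Theorem \ref{upper}. Let $x=Q_t(u)$. If $y\ge x$, then $\varphi(y-x')\ge e^{-1/2}\varphi(y-x)$ for $x'\in[x,x+1]$. If $y\le x$, the same holds for $x'\in[x-1,x]$. By (\ref{gauss}) and Proposition \ref{denslow}, $f_{t+1}(y)\gtrsim B(u)\varphi(y-x)$. Hence $c_t(u,v)\lesssim1/B(u)$, which is bounded for $u\in[1/4,3/4]$.

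For (\ref{cond}) we use a three-set argument of the kind found in Lov\'asz and Simonovits (1993). Let $\pi$ be the probability in (\ref{cond}) and let $m=\min(|S|,1-|S|)$. We first show that
\begin{equation}\label{pibound}
\pi\gtrsim m\gamma(m/4)\qquad\text{if }m>0.
\end{equation}
The function $g(x)=\int\one_{S'}(F_{t+1}(y))\varphi(y-x)\,dy$ satisfies $|g'|\le\varphi(0)<1/2$. Let $E_0=\{g\le1/4\}$, $E_1=\{g\ge3/4\}$ and $E=\mathbb R\setminus(E_0\cup E_1)$. By (\ref{bounded}),
$$4K\pi\ge\PP(U_t\in S,\,Y_t\notin E_1)+\PP(U_t\notin S,\,Y_t\notin E_0)\ge\PP(Y_t\in E).$$
If $\pi\ge m/(8K)$, then (\ref{pibound}) holds because $\gamma\le K$. Otherwise $\PP(Y_t\in E_i)>m/2$ for $i=0,1$. So each $E_i$ contains a point at which $F_t\in[m/4,1-m/4]$. Between these two points $E$ contains an interval of length one. Proposition \ref{denslow} then gives $\PP(Y_t\in E)\gtrsim m\gamma(m/4)$, and (\ref{pibound}) follows.

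If $m'=|S'|\in(0,1/2]$, then $|m-m'|\le\pi$, so either $\pi\ge m'/2$ or $m\ge m'/2$. Thus (\ref{cond}) holds with $\Gamma(m)=\kappa'\gamma(m/8)$ for a small $\kappa'>0$.

Theorem \ref{upper} now gives $\beta_{4n+1}\le4(1+M_0)\varepsilon$ whenever $n\ge16T_*(\varepsilon/8)/\kappa'^2$. The bound is trivial for $\varepsilon\ge1/4$. For $k\ge5$ we take $n=\lfloor(k-1)/4\rfloor\ge k/8$, and smaller $k$ are covered by enlarging $M$.

Finally, (\ref{regular}) implies $\gamma(u)\ge\min\{B(u),B(1-u)\}/(M_1u)$, and hence $T_*\le M_1^2\,T$.
\end{proof}

The time $s$ in the proof of Theorem \ref{lower} can be taken arbitrarily large. So the lower bound persists if an initial stretch of the process is discarded.

We next examine the two quantitative hypotheses of Theorem 2.1 in Gobbi and Mulinacci (2017), namely $\sup_t\eta_t<1$ and $\sup_t\|c_t\|<\infty$.

\begin{corollary}\label{geometric}
Under (\ref{bounded}) and (\ref{positive}) the following are equivalent:
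(a) $\inf_uB(u)/\bar u>0$; (b) $\sup_t\eta_t<1$; (c) $\beta_k$ decays geometrically; (d) $\alpha_k$ decays geometrically.
Whether or not they hold, $\|c_t\|\to\infty$.
\end{corollary}
\begin{proof}
Under (a), the function $\Gamma$ in the last proof is bounded away from zero, so Theorem \ref{upper} gives (b) and (c). Each of these implies (d), since $\alpha_k\le\beta_k$ and, by the Markov property, $\alpha_k\le(\sup_t\eta_t)^k$.

Assume (d). For $u\le1/4$ put $n=\lfloor\kappa u/(4\Lambda^2B(u))\rfloor$ and $m=\lfloor\log_2(1/(2u))\rfloor\ge1$. If $n\ge1$, then (\ref{diag}) and Proposition \ref{single} give $\alpha_{mn}\ge u^2\ge4^{-3m}$. By (d), $n$ is bounded uniformly in $u$. The same argument applies to $(1-U_t)$, and (a) follows.

By Proposition \ref{densup}, for each $u$ and all large $t$,
$$\iint_{(0,u)^2}c_t\ge\PP(U_t\le u,\ \xi_{t+1}\le-r)\ge u\,\Phi(-r)/K.$$
If a subsequence of $(c_t)$ were bounded in $L^2$, a weak limit point $c_\infty$ would satisfy this inequality for every $u$. But $\iint_{(0,u)^2}c_\infty\le u\,\|c_\infty\one_{(0,u)^2}\|=o(u)$ as $u\to0$.
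\end{proof}

Condition (a) holds whenever $B$ is concave, that is, whenever $\EE[\xi_{t+1}\mid U_t=u]$ is non-increasing in $u$. An example is the Frank copula with negative parameter.

To obtain slower rates we use copulas of the type studied by Rodr\'iguez-Lallena and \'Ubeda-Flores (2004):
\begin{equation}\label{family}
C(u,v)=uv-\theta\,\Psi(u)\Psi(v).
\end{equation}
Here $\Psi$ is Lipschitz, positive on $(0,1)$ and zero at the endpoints, and $0<\theta\|\Psi'\|_\infty^2<1$. These copulas are symmetric and negatively quadrant dependent. Their density $1-\theta\Psi'(u)\Psi'(v)$ satisfies (\ref{bounded}). By (\ref{defB}), $B$ is a positive multiple of $\Psi$.

\begin{corollary}\label{power}
Let $C(u,v)=uv-\theta[uv(1-u)(1-v)]^{\nu}$ with $0<\theta<1$ and $\nu\ge1$. If $\nu=1$ (the FGM copula), the process (\ref{model}) is geometrically $\beta$-mixing. If $\nu>1$, the value $\theta=1$ is also allowed, and $\alpha_k$ and $\beta_k$ lie between two positive multiples of
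$$k^{-1/(2\nu-2)}.$$
For $\nu\ge3/2$ we have $\sum_k\alpha_k=\infty$ and $\mathrm{Var}(Y_t)\to\infty$.
\end{corollary}
\begin{proof}
Take $\Psi(u)=[u(1-u)]^\nu$. Then $|\Psi'|\le\nu4^{1-\nu}$, which equals $1$ for $\nu=1$ and is smaller for $\nu>1$. Condition (\ref{regular}) holds with $M_1=2^\nu$. As $\varepsilon\to0$, $T(\varepsilon)$ has order $\log(1/\varepsilon)$ if $\nu=1$ and order $\varepsilon^{2-2\nu}$ if $\nu>1$. In the second case $S(u)$ has order $\bar u^{1-\nu}$ near the endpoints. Now apply Theorem \ref{main} and Proposition \ref{moments}.
\end{proof}

\begin{corollary}\label{every}
Let $R$ be a concave increasing bijection of $[0,\infty)$ and let $\zeta>0$. There is a symmetric, negatively quadrant dependent copula with $|c-1|\le\zeta$ for which the process (\ref{model}) satisfies, for some $M$ and all $k\ge1$,
$$M^{-1}e^{-R(Mk)}\le\alpha_k\le\beta_k\le Me^{-R(k/M)}.$$
\end{corollary}
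\begin{proof}
Replacing $R$ on $[0,1]$ by its chord changes it by a bounded amount. So we may assume that the convex function $N=R^{-1}$ has right derivative $N'\ge N'(0)>0$. Then $g(u)=N'(\log(1/(2u)))^{-1/2}$ is positive, bounded and non-decreasing on $(0,1/2]$.

Use (\ref{family}) with $\Psi(u)=\int_0^{\bar u}g$ and $\theta$ small. On $(0,1/2]$ the ratio $\Psi(u)/u$ is non-decreasing, so $B$ is regular. This ratio lies between $g(u/2)/2$ and $g(u)$. Therefore
$$N\Big(\log\frac1{2\varepsilon}\Big)\le\int_\varepsilon^{1/2}\frac{u\,du}{\Psi(u)^2}\le4N\Big(\log\frac1\varepsilon\Big).$$
The integral equals $bT(\varepsilon)$ for a constant $b>0$. Hence $\frac12e^{-R(bx)}\le T^{-1}(x)\le e^{-R(bx/4)}$, and Theorem \ref{main} applies.
\end{proof}

\section{Concluding remarks}\label{conclusion}
We have considered convolution-based Markov processes with gaussian innovations, a copula density bounded away from zero and infinity, and strict negative expectation dependence. For these processes, the lag needed to bring the mixing coefficients down to a small multiple of $\varepsilon$ is at least of order $T(\varepsilon)$. This is the right order, up to constant factors in $\varepsilon$, when $B$ is regular. The geometric rate of the gaussian model extends exactly to those copulas of the class for which $B(u)/\bar u$ is bounded away from zero. Logarithmic, polynomial and stretched exponential rates all occur arbitrarily close to the independence copula.

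Two cases are not settled here. When $B$ is not regular, the two bounds of Theorem \ref{main} need not match. When the copula density is unbounded or approaches zero, the proofs of the $\Lambda$-TP$_2$ property and of Proposition \ref{steep} do not apply.

\end{document}
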